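# Exponential Concentration for Importance Sampling at All Confidence Levels, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) reweights data from a nominal distribution to estimate a mean under a target distribution. Liang, Jiang and Fu (2025) show that truncating the likelihood ratio gives an error of order $(\ln(2/\delta)/n)^{\gamma}$ at confidence $1-\delta$. Here $\gamma=1-1/\alpha-1/p$, the ratio has $\alpha$ moments, and the output has $p$ moments. Their estimator changes with $\delta$, and unbounded outputs must have exponential moments. Given only a bound on the $p$-norm of the output, we construct estimators that have this rate for every $n$ and all $\delta$ at once. For $2\le p\le\infty$, which covers their whole range, we determine the best leading constant that such an estimator can have. It equals the best constant in Pinsker's inequality with the exponent $1/2$ replaced by $\gamma$. A simple data-driven truncation boundary covers every $p>1$ with a constant below $2$, and attains the optimal constant $\sqrt2$ when $\gamma=1/2$.

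*Key words:* importance sampling; likelihood ratio; truncation; concentration inequality; Pinsker's inequality

## 1. Introduction

Importance sampling allows data collected under a nominal distribution $P_0$ to be reused for a target distribution $P\ll P_0$. Let $l=dP/dP_0$ be the likelihood ratio (LR), and let $h$ be an output function. Then

$$\bar h\equiv\int h\,dP=\mathbb E[h(X)l(X)],\qquad X\sim P_0 .$$

Given i.i.d. $X_1,\dots,X_n\sim P_0$, the classical LR estimator averages the products $h(X_i)l(X_i)$. Its tails can be polynomial. The truncated (TruLR) estimator replaces $l$ by $\min\{l,\tau_n\}$ for a boundary $\tau_n$.

The starting point of this paper is the main result of Liang, Jiang and Fu (2025, Theorems 2 and 4), whom we cite as LJF. Write $I_\alpha=\mathbb E[l(X)^\alpha]$. For a suitable $\tau_n$, they show that with probability at least $1-\delta$,

$$|\bar h_n^{\rm TruLR}-\bar h|\le C\,\|h\|_p\,I_\alpha^{1/\alpha}\left(\frac{\ln(2/\delta)}{n}\right)^{\gamma},\qquad \gamma=1-\frac1\alpha-\frac1p. \tag{1}$$

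For $p=\infty$ and $0<\gamma\le1/2$, this holds with a constant $C_1^*$. For $2<p<\infty$ and $0<\gamma<1/2$, it holds with a constant $C_2^*$, provided $h(X)$ has a moment generating function (MGF) and $n$ satisfies a condition involving that function. The boundary depends on $\delta$, so (1) controls one quantile of each member of a family of estimators. Both restrictions matter in applications.

**Example 1 (Option pricing).** An Asian call on a geometric Brownian motion has a payoff with all moments but no MGF. LJF handle this case with a heuristic approximation.

**Example 2 (Reusing policy estimates).** A stored estimate of a policy's value may later be compared with any number of other estimates. The confidence level required by a union bound is then unknown when the estimate is computed.

We therefore ask for the smallest constant with which a *single* estimator can satisfy (1) at all confidence levels, under moment conditions alone. The answer is

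$$\kappa_\gamma=\sup_{a\ne b\in(0,1)}\ \frac{2|a-b|}{\left(a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\right)^{\gamma}}. \tag{2}$$

Our contributions are as follows. Throughout, $\sigma$ is a known upper bound on $\|h\|_p$.

- For $2\le p\le\infty$ and $0<\gamma\le 1/2$, one estimator satisfies (1) for every $n$ and $\delta$, with $\sigma$ in place of $\|h\|_p$ and $C=(1+o(1))\kappa_\gamma$ as $\delta\to0$ (Theorem 3). The $o(1)$ term is explicit and depends only on $\delta$ and $\gamma$. There is no MGF or sample-size condition.
- No estimator has a smaller leading constant, even if it knows both distributions (Proposition 2). For $p<\infty$, the bound $\sigma$ cannot be dispensed with (Proposition 3).
- For every $p>1$, a smooth truncation whose boundary solves one scalar equation has leading constant $K_\gamma<2$ at all levels. Moreover $K_{1/2}=\kappa_{1/2}=\sqrt2$ (Theorem 1).
- For $p\ge2$ and $\gamma<1/2$, serving all levels requires a strictly larger constant than serving one level (Corollary 1).

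Section 2 discusses related work. Section 3 gives the lower bounds, and Section 4 constructs the estimators. Section 5 compares the constants, and Section 6 concludes. Propositions and lemmas are proved in the appendices.

## 2. Literature Review

Two lines of work are relevant. The first stabilizes importance weights. Ionides (2008) studied truncation, and Papini et al. (2019) obtained (1) for bounded outputs with constant $\sqrt2+4/3$. Metelli et al. (2021) and Sakhi et al. (2024) proved sub-Gaussian bounds for smooth corrections whose parameters depend on $\delta$. Orenstein (2018) selected a winsorization level from the data. Karampatziakis et al. (2020) derived weights from empirical likelihood (Owen 2001). Our first estimator has a similar form, with a moment constraint on the weighted output. Ryu et al. (2025) gave variance-adaptive lower confidence bounds for nonnegative weighted rewards, with an extra $\ln n$ term.

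The second line is heavy-tailed mean estimation, which can be applied to the products $h(X_i)l(X_i)$. For one prescribed $\delta$, the estimators of Bubeck et al. (2013) already give the order in (1) without an MGF. Sharp constants for one prescribed $\delta$ are due to Catoni (2012) and Lee and Valiant (2022) under finite variance. For central moments of order below two, van Parys and Zwart (2026) proved that the best Catoni-type constant is optimal. Devroye et al. (2016) showed that an estimator serving many levels needs information about scale. They built such estimators by intersecting confidence intervals, which loses a constant factor, and they recovered the Gaussian constant under a kurtosis assumption. Thus the *order* of our bounds is accessible by known methods. To our knowledge, the optimal *constant* for an estimator serving all levels under the present assumptions is new.

We borrow several tools.

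- The refinement of Pinsker's inequality behind (2) is studied by Fedotov et al. (2003).
- Nishiyama and Sason (2020) wrote relative entropy as an integral of $\chi^2$-divergences to reduce moment problems to two-point laws. Theorem 2 uses a dual form of this idea, in the spirit of Juditsky and Nemirovski (2009).
- Lemma 1 extends the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009).
- Lemma 2 is due to Ming et al. (2026).
- The lower bounds use a change of measure in the manner of Bahadur (1960). Proposition 3 adapts the impossibility argument of Devroye et al. (2016).

## 3. Anti-Concentration Bounds for Importance Sampling

All norms and expectations are under $P_0$. We fix $\alpha\in(1,\infty)$ and $p\in(1,\infty]$ with $0<\gamma\le1/2$, assume $I_\alpha<\infty$ and $\|h\|_p\le\sigma$, and set

$$r=\frac1{1-\gamma}\in(1,2],\qquad B=\sigma I_\alpha^{1/\alpha}.$$

Hölder's inequality gives $|\bar h|\le\|hl\|_r\le B$.

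**Definition 1 (Estimator).** An estimator is a measurable function of $(X_i,h(X_i))_{i\le n}$. It may depend on $n,\alpha,p,\sigma,P$ and $P_0$, but it has no other access to $h$.

**Definition 2 (Attainable radius).** A function $\rho:[1,\infty)\to(0,\infty)$ is *attainable* if, for every $n$ and every pair $(P,P_0)$ with $I_\alpha<\infty$, there is one estimator $T$ such that

$$\Pr\left(|T-\bar h|>B\,n^{-\gamma}\rho(x)\right)\le2e^{-x}\quad\text{for all }x\ge1\text{ and all }h\text{ with }\|h\|_p\le\sigma. \tag{3}$$

With $x=\ln(2/\delta)$, the bound (1) corresponds to $\rho(x)=Cx^\gamma$. An estimator with such a radius misses $\bar h$ by a fixed margin with probability exponentially small in $n$. No deterministic truncation boundary has this property, even for a constant output.

**Proposition 1.** *Let $h\equiv1$, and suppose that $P_0(l>u)\ge u^{-\beta}$ for some $\beta>0$ and all large $u$. For every deterministic sequence $\tau_n\in(0,\infty]$ there is an $\epsilon>0$ with*

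$$\limsup_{n\to\infty}\frac1n\ln\Pr\left(|\bar h_n^{\rm TruLR}-\bar h|>\epsilon\right)=0.$$

The next two results apply to all estimators.

**Proposition 2.** *Every attainable $\rho$ satisfies $\liminf_{x\to\infty}\rho(x)/x^\gamma\ge\kappa_\gamma$.*

**Proposition 3.** *Let $p<\infty$. Suppose Definition 2 holds with $\|h\|_pI_\alpha^{1/\alpha}$ in place of $B$ in (3). Then $\rho(x)\ge e^{cx}$ for some $c>0$ and all large $x$.*

Thus an estimator that adapts to an unknown $\|h\|_p$ at all levels has at best polynomial concentration. Both proofs use (3) at only two values of $x$, held fixed as $n\to\infty$. The obstruction is therefore not confined to confidence levels that are exponentially small in $n$.

## 4. Estimators for All Confidence Levels

We write $Y=h(X)l(X)/B$, $V=|Y|^r$ and $\mu=\mathbb E Y=\bar h/B$, so that $\mathbb EV\le1$. A subscript $i$ denotes evaluation at $X_i$.

### 4.1. Concentration Inequality and Truncation Boundary for $p>1$

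We shrink the sample just enough for it to obey the known moment bound. Define

$$\hat b=\min\Big\{b\ge0:\ \frac1n\sum_{i=1}^n\frac{V_i}{1+bV_i}\le1\Big\},\qquad \bar h_n^{\rm Cal}=\frac1n\sum_{i=1}^n\frac{h(X_i)l(X_i)}{1+\hat bV_i}. \tag{4}$$

The average defining $\hat b$ is continuous and nonincreasing in $b$, and it is below $1$ at $b=1$. So $\hat b$ can be found by bisection, and the constraint is tight when $\hat b>0$. This *calibrated* estimator smoothly truncates the products $hl$ at the boundary $B\hat b^{-1/r}$. It equals the LR estimator when $\hat b=0$.

Let $f(z)=z\ln z-z+1$, and define

$$K_\gamma(w)=\sup_{z\ge0,\ z\ne1}\frac{|z-1|}{(wz+1-w)^{1-\gamma}f(z)^\gamma},\qquad K_\gamma=\inf_{0<w<1}K_\gamma(w).$$

**Lemma 1.** *We have $K_\gamma\le2(2/3)^\gamma$ and $K_{1/2}\le\sqrt2$. Moreover, let $K=K_\gamma(w)<\infty$ and $t>0$, and put $\lambda=t^{1-\gamma}/(\gamma K)$ and $c=(1-\gamma)t/\gamma$. Then*

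$$e^{\lambda y-wc|y|^r}\le1+\lambda y+(1-w)c|y|^r\quad\text{for all }y\in\mathbb R. \tag{5}$$

**Lemma 2 (Ming et al. 2026).** *If $\xi_1,\dots,\xi_n$ are independent and nonnegative with mean one, then for $s>0$,*

$$\Pr\Big(\sup_{0\le v\le1}\prod_{i=1}^n(1-v+v\xi_i)\ge s\Big)\le\frac1s.$$

**Theorem 1.** *For every $n\ge1$ and every $x>0$,*

$$\Pr\left(|\bar h_n^{\rm Cal}-\bar h|>K_\gamma B\left(\frac xn\right)^\gamma\right)\le\left(3+\frac{8x}{\gamma}\right)e^{-x}. \tag{6}$$

*Proof.* We may assume $x\ge\ln2$ and $\mathbb EV>0$, since otherwise the claim is trivial. Fix $w$ with $K=K_\gamma(w)<\infty$. Put $t=x/n$, and take $\lambda$ and $c$ from Lemma 1, so that $\lambda Kt^\gamma=c+t$. Let $\hat\mu=\bar h_n^{\rm Cal}/B$ and

$$F=1+\lambda Y+(1-w)cV,\qquad G_\pm=1\pm\lambda Y+cV.$$

By (5), $F>0$ and $G_\pm\ge e^{\pm\lambda Y-wcV}+wcV$. The Cauchy–Schwarz inequality then gives

$$\sqrt{G_+G_-}\ge e^{-wcV}+wcV\ge1. \tag{7}$$

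*Step 1: a large error makes a product large.* For $b\ge0$, concavity of the logarithm, (5) and the bound $\ln(1+u)\ge u/(1+u)$ give

$$\ln(F+bV)\ge\frac{\ln F}{1+bV}+\ln(1+bV)\ge\frac{\lambda Y-wcV+bV}{1+bV}.$$

Sum over the sample at $b=\hat b$. The constraint in (4) holds, with equality if $\hat b>0$, so

$$\sum_i\ln(F_i+\hat bV_i)\ge n(\lambda\hat\mu-wc+\hat b).$$

Let $m(b)=\mathbb E[F+bV]$ and $M(b)=\prod_i[(F_i+bV_i)/m(b)]$. Since $\ln m(b)\le\lambda\mu+(1-w)c+b$, we obtain $\ln M(\hat b)\ge n\lambda(\hat\mu-\mu)-nc$. Hence

$$\hat\mu-\mu>Kt^\gamma\quad\Longrightarrow\quad\sup_{b\ge0}M(b)>e^x. \tag{8}$$

*Step 2: a change of measure.* Let $W=M(wc)=\prod_i(G_{+,i}/\mathbb EG_+)$. Let $\Pr'$ be the law with density $W$, under which the sample is again i.i.d. Put $S=\sup_bM(b)/W$.

The variable $(F+bV)/m(b)$ is a convex combination, with deterministic coefficients, of $G_+/\mathbb EG_+$ and one other variable. The other variable is $F/\mathbb EF$ if $b\le wc$, and $V/\mathbb EV$ if $b\ge wc$. After division by $G_+/\mathbb EG_+$, each of these two has mean one under $\Pr'$. Two applications of Lemma 2 give $\Pr'(S\ge s)\le2/s$. Also, by (7),

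$$\mathbb E'W^{-2}=\mathbb EW^{-1}\le(\mathbb EG_+\,\mathbb EG_-)^n\le(1+c)^{2n}\le e^{2nc}.$$

*Step 3: returning to the original law.* Write $\beta=2e^{-x}\le1$ and $A=e^{2nc}\ge1$. Then

$$\Pr(WS>e^x)=\mathbb E'\big[W^{-1}\mathbf 1\{W^{-1}<e^{-x}S\}\big]\le\mathbb E'\min\{W^{-1},e^{-x}S\}\le\int_0^\infty\min\Big\{1,\frac\beta u,\frac A{u^2}\Big\}du.$$

Split the integral at $\beta$ and $A/\beta$. Since $nc+x=x/\gamma$, it is at most

$$\beta\big(2+\ln(A/\beta^2)\big)=2e^{-x}(2-\ln4+2x/\gamma).$$

By (8), this bounds the upper deviation. Replacing $h$ by $-h$ bounds the lower deviation. As $4(2-\ln4)<3$, we obtain (6) with $K_\gamma(w)$ in place of $K_\gamma$. The estimator does not depend on $w$, so we may pass to the infimum. $\square$

Confidence $1-\delta$ is reached in (6) at $x=\ln(2/\delta)+\ln\ln(2/\delta)+O_\gamma(1)$. Proposition 2 therefore gives $\kappa_\gamma\le K_\gamma$. Letting $a,b\to1/2$ in (2) shows that $\kappa_{1/2}\ge\sqrt2$, so the calibrated estimator has the optimal constant when $\gamma=1/2$. The proof used only $\|hl\|_r\le B$, so any sharper bound on that norm may serve as $B$.

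### 4.2. Concentration Inequality with the Optimal Constant for $p\ge2$

To reach $\kappa_\gamma$ for every $\gamma$, we use $h$ and $l$ separately, together with the known value of $\mathbb E[l^{\alpha/2}]$. We first build an interval whose two endpoints have different confidence levels. We then combine such intervals.

Let $\nu_m$ be the law on $\{-1,1\}$ with mean $m$. For $\theta\in(0,1)$, define

$$D_\theta(m_1,m_0)=1-\sum_{j=\pm1}\nu_{m_1}(j)^\theta\nu_{m_0}(j)^{1-\theta},\qquad k(\theta)=\sup_{-1<m_0<m_1<1}\frac{m_1-m_0}{D_\theta(m_1,m_0)^\gamma}.$$

Let $\Pi(ds)=\pi^{-1}\sin(\pi\theta)\,s^{1-\theta}(1-s)^\theta\,ds$ on $[0,1]$. The next lemma records the optimality conditions for $k(\theta)$.

**Lemma 3.** *For all $a,b>0$,*

$$\theta a+(1-\theta)b-a^\theta b^{1-\theta}=\int\frac{(a-b)^2}{sa+(1-s)b}\,\Pi(ds). \tag{9}$$

*Moreover, there are numbers $\Delta,N>0$ and bounded functions $\phi_s,m_s$ of $s\in[0,1]$, depending only on $\theta$ and $\gamma$, such that $\Delta=k(\theta)(2\gamma N)^\gamma$ and*

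$$\begin{gathered}\int\phi_s^2\,d\Pi=N,\qquad\int\phi_s^2m_s\,d\Pi=0,\qquad\int\phi_s^2m_s^2\,d\Pi=(1-2\gamma)N,\\ \int\phi_s\,d\Pi=\frac{2\gamma N}\Delta,\qquad\int s\,\phi_s^2m_s\,d\Pi=\frac{(1-2\gamma)N}\Delta.\end{gathered} \tag{10}$$

**Theorem 2.** *Let $p\ge2$. For every $n\ge1$, $\theta\in(0,1)$ and $x,y>0$, there is an estimator $T$ such that, whenever $\|h\|_p\le\sigma$,*

$$\Pr(\bar h<T)\le e^{-x},\qquad\Pr\left(\bar h>T+k(\theta)B\Big(\frac{(1-\theta)x+\theta y}{n}\Big)^\gamma\right)\le e^{-y}.$$

*Proof.* Put $t=((1-\theta)x+\theta y)/n$ and $q=t/(2\gamma N)$. Define

$$Z=\Big(\frac{q\,l(X)^\alpha}{I_\alpha}\Big)^{1/2},\qquad U=\frac{q^{1-\gamma}\,Y}{2\gamma+(1-2\gamma)Z}.$$

Then $\mathbb EZ^2=q$, and $\mathbb EZ$ is known. By the weighted arithmetic–geometric mean inequality, the denominator of $U$ is at least $Z^{1-2\gamma}$. Since $2-\alpha(1-2\gamma)=\alpha(1-2/p)$ and $p\ge2$, Hölder's inequality gives

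$$\mathbb EU^2\le q\,\mathbb E\left[\Big(\frac h\sigma\Big)^2\Big(\frac{l^\alpha}{I_\alpha}\Big)^{1-2/p}\right]\le q. \tag{11}$$

*Step 1: a pointwise inequality.* Let $\psi_s=\phi_s(U-m_sZ)$, and define

$$H_+=1+\frac1{1-\theta}\int\big((1-s)\psi_s^2+2\psi_s\big)d\Pi,\qquad H_-=1+\frac1\theta\int\big(s\psi_s^2-2\psi_s\big)d\Pi.$$

The integrand in (9) is at least $2\psi_s(a-b)-\psi_s^2(sa+(1-s)b)$. Therefore

$$\theta aH_-+(1-\theta)bH_+\ge a^\theta b^{1-\theta}\quad\text{for all }a,b>0.$$

Letting $a\to\infty$ or $b\to\infty$ shows that $H_\pm>0$. Taking $a=1/H_-$ and $b=1/H_+$ then gives

$$\theta\ln H_-+(1-\theta)\ln H_+\ge0. \tag{12}$$

*Step 2: the means of $H_\pm$.* Expand the squares and apply (10). The terms linear in $U$ add up to

$$\pm\frac{2N}{\Delta}\,U\big(2\gamma+(1-2\gamma)Z\big)=\pm\Lambda Y,\qquad\Lambda\equiv\frac{2Nq^{1-\gamma}}\Delta.$$

With $g=2\int\phi_sm_s\,d\Pi$, we obtain

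$$\begin{aligned}(1-\theta)(H_+-1)&=\Lambda Y+a_+U^2+b_+Z^2-gZ,\\ \theta(H_--1)&=-\Lambda Y+a_-U^2+b_-Z^2+gZ.\end{aligned}$$

Here $a_-=\int s\phi_s^2\,d\Pi$ and $b_-=\int s\phi_s^2m_s^2\,d\Pi$, and $a_+,b_+$ are the same integrals with $1-s$ in place of the factor $s$. All four are nonnegative, with $a_++a_-=N$ and $b_++b_-=(1-2\gamma)N$.

Set $c_\pm=(a_\pm+b_\pm)q\mp g\,\mathbb EZ$. These numbers do not depend on $h$, and $c_++c_-=2(1-\gamma)Nq$. By (11) and $\ln z\le z-1$,

$$(1-\theta)\ln\mathbb EH_+\le\Lambda\mu+c_+,\qquad\theta\ln\mathbb EH_-\le-\Lambda\mu+c_-. \tag{13}$$

*Step 3: the interval.* Define

$$T=\frac B\Lambda\Big[\frac{1-\theta}n\Big(\sum_i\ln H_{+,i}-x\Big)-c_+\Big],\qquad T'=\frac B\Lambda\Big[c_--\frac\theta n\Big(\sum_i\ln H_{-,i}-y\Big)\Big].$$

Markov's inequality for $\prod_iH_{\pm,i}$ and (13) give $\Pr(\bar h<T)\le e^{-x}$ and $\Pr(\bar h>T')\le e^{-y}$. By (12), on every sample,

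$$T'-T\le\frac{B(c_++c_-+t)}\Lambda=\frac{2BNq}\Lambda=B\Delta q^\gamma=k(\theta)Bt^\gamma.\qquad\square$$

For a suitable $\theta$, the width of this interval splits into one term for each endpoint.

**Lemma 4.** *If $x,y>0$ and $\theta=y^{\gamma-1}/(x^{\gamma-1}+y^{\gamma-1})$, then*

$$k(\theta)\big((1-\theta)x+\theta y\big)^\gamma\le\kappa_\gamma(x^\gamma+y^\gamma).$$

We can now prove the main result.

**Theorem 3.** *Let $2\le p\le\infty$ and $0<\gamma\le1/2$. For every $n\ge1$ there is an estimator $\bar h_n^*$, not depending on $\delta$, with the following property. Whenever $\|h\|_p\le\sigma$, for every $\delta\in(0,1)$ and $L=\lceil\ln(2/\delta)\rceil$,*

$$\Pr\left(|\bar h_n^*-\bar h|\le\kappa_\gamma\,\sigma I_\alpha^{1/\alpha}\,\frac{L^\gamma+\big(\ln(L^2+L)\big)^\gamma}{n^\gamma}\right)\ge1-\delta. \tag{14}$$

*Consequently, the minimum of $\limsup_{x\to\infty}\rho(x)/x^\gamma$ over attainable $\rho$ is exactly $\kappa_\gamma$.*

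*Proof.* Let $\epsilon_L$ denote the radius in (14), and let $J=\lceil2^{1/\gamma}n\rceil$. For $1\le i,j\le J$, put $x_{ij}=i+\ln(j^2+j)$. Then $\sum_je^{-x_{ij}}\le e^{-i}$.

Let $T_{ij}$ be the estimator of Theorem 2 with $x=x_{ij}$, $y=x_{ji}$ and $\theta$ as in Lemma 4. Subadditivity of $z\mapsto z^\gamma$ gives $\kappa_\gamma Bn^{-\gamma}(x_{ij}^\gamma+x_{ji}^\gamma)\le\epsilon_i+\epsilon_j$. Hence

$$\Pr(\bar h<T_{ij})\le e^{-x_{ij}},\qquad\Pr(\bar h>T_{ij}+\epsilon_i+\epsilon_j)\le e^{-x_{ji}}.$$

Define $\bar h_n^*$ as the projection onto $[-B,B]$ of

$$T^*=\min_{i\le J}\ \max_{j\le J}\ (T_{ij}+\epsilon_i).$$

Suppose $L\le J$. With probability at least $1-e^{-L}$, we have $T_{Lj}\le\bar h$ for all $j$, and then $T^*\le\bar h+\epsilon_L$. With probability at least $1-e^{-L}$, we have $T_{iL}+\epsilon_i\ge\bar h-\epsilon_L$ for all $i$, and then $T^*\ge\bar h-\epsilon_L$. Projection does not increase the error, and $2e^{-L}\le\delta$, so (14) holds.

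Suppose $L>J$. Taking $b=1/2$ and $a\to1$ in (2) shows that $\kappa_\gamma\ge1$. Thus $\epsilon_L\ge2B$, and the error bound holds surely.

The last assertion follows from (14) and Proposition 2. $\square$

For comparison, $\theta=1/2$ in Theorem 2 gives a Catoni-type bound for one prescribed level. Let

$$S_\gamma=\sup_{0<m<1}\frac m{(1-\sqrt{1-m^2})^\gamma}=\sqrt r\,(2-r)^{1/2-\gamma},$$

with the convention $0^0=1$. For $\gamma<1/2$, the supremum is attained where $\sqrt{1-m^2}=r-1$.

**Corollary 1.** *Let $p\ge2$. For every $n$ and $\delta$, an estimator depending on $\delta$ has error at most $S_\gamma B(\ln(2/\delta)/n)^\gamma$ with probability at least $1-\delta$. Moreover $S_\gamma\le2^\gamma$, and $S_\gamma<\kappa_\gamma$ when $\gamma<1/2$.*

*Proof.* Write $m_j=\sin\omega_j$ with $|\omega_j|<\pi/2$, and put $\varphi=(\omega_1-\omega_0)/2$. Then $D_{1/2}=1-\cos\varphi$ and $m_1-m_0\le2\sin\varphi$, so $k(1/2)\le2S_\gamma$. Take the midpoint of the interval in Theorem 2 with $x=y=\ln(2/\delta)$.

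The inequality $1-\sqrt{1-m^2}\ge m^2/2+m^4/8$ gives $S_\gamma\le2^\gamma$. For the strict inequality, take $a=1/2+m/4$ and $b=1/2-m/4$ in (2), where $m$ attains $S_\gamma$. The numerator is $m$, and the divergence is

$$m\operatorname{artanh}(m/2)\le m^2/2+m^4/18<1-\sqrt{1-m^2}.\qquad\square$$

## 5. Numerical Comparison

In terms of $\gamma$, the constants of LJF are

$$C_1^*=\min_{z>0}\Big(\sqrt2z^{1-2\gamma}+z^{-2\gamma}+\tfrac13z^{2-2\gamma}\Big),\qquad C_2^*=\min_{z>0}\big(\sqrt2z^{1-2\gamma}+z^{-2\gamma}\big)=\frac{2^\gamma}{(2\gamma)^{2\gamma}(1-2\gamma)^{1-2\gamma}}.$$

Both exceed $2^\gamma$ on their ranges, so Corollary 1 lowers the constant in (1) in every case.

Table 1 evaluates the formulas; it is not a simulation, and no proof relies on it. For $p=\infty$, the three rows correspond to $\alpha=1.2$, $1.5$ and $2$. The last two columns give the error bound at $\delta=0.01$, in units of $Bn^{-\gamma}$, for $p=\infty$ and $\sigma=\|h\|_\infty$.

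**Table 1.** Leading constants and finite-sample error bounds (rounded).

| $\gamma$ | $C_1^*$ (one level) | $C_2^*$ (one level) | $S_\gamma$ (one level) | $K_\gamma$ (all levels) | $\kappa_\gamma$ (all levels) | Bound (1) | Bound (6) |
|---|---|---|---|---|---|---|---|
| 1/6 | 2.172 | 2.121 | 1.017 | 1.610 | 1.583 | 2.9 | 2.4 |
| 1/3 | 2.721 | 2.381 | 1.091 | 1.385 | 1.375 | 4.7 | 3.0 |
| 1/2 | 2.569 | – | 1.414 | 1.414 | 1.414 | 5.9 | 4.4 |

In these cases the calibrated estimator, which is not given $\delta$, has a smaller error bound than the TruLR estimator tuned to $\delta$. Its leading constant is within about 2% of the optimum. It is also simpler than $\bar h_n^*$ and has a remainder of smaller order, so it is the natural choice in practice.

As $\gamma\to0$, we have $\kappa_\gamma\to2$, whereas $C_1^*$ and $C_2^*$ tend to $1$. By Proposition 2, no single estimator can attain the constants in (1) at all levels when $\gamma$ is small.

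## 6. Concluding Remarks

Given a bound on the output norm, one IS estimator can concentrate exponentially at every confidence level without exponential moments. For $p\ge2$, the optimal leading constant is $\kappa_\gamma$, which depends on $\alpha$ and $p$ only through $1/\alpha+1/p$. This optimality is in the worst case over pairs of distributions, and a particular pair may admit a smaller error. For $1<p<2$, we have shown only that the optimal constant lies in $[\kappa_\gamma,K_\gamma]$. We also do not know whether the lower-order terms in (6) and (14) can be removed.

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48.

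Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.

Fedotov, A. A., Harremoës, P., and Topsøe, F. (2003). Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 49.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37.

Karampatziakis, N., Langford, J., and Mineiro, P. (2020). Empirical likelihood for contextual bandits. *NeurIPS 33*.

Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of FOCS 2021*.

Liang, Y., Jiang, G., and Fu, M. C. (2025). New bounds and truncation boundaries for importance sampling. arXiv:2505.03607.

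Metelli, A. M., Russo, A., and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS 34*.

Ming, J., Shen, Y., and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

Nishiyama, T. and Sason, I. (2020). On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22.

Orenstein, P. (2018). Robust importance sampling with adaptive winsorization. arXiv:1810.11130.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Papini, M., Metelli, A. M., Lupo, L., and Restelli, M. (2019). Optimistic policy optimization via multiple importance sampling. *ICML*.

Ryu, J. J., Kwon, J., Koppe, B., and Jun, K.-S. (2025). Improved offline contextual bandits with second-order bounds: Betting and freezing. *COLT*.

Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS 37*.

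van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

## Appendices

For finite measures $R\ll Q$, write $\mathrm{KL}(R\|Q)=\int f(dR/dQ)\,dQ$. For probability measures this is the usual relative entropy. Definition (2) then reads

$$\kappa_\gamma=\sup_{m\ne m'\in(-1,1)}\frac{|m'-m|}{\mathrm{KL}(\nu_{m'}\|\nu_m)^\gamma}.$$

By symmetry, the supremum may be restricted to $m<m'$. Pinsker's inequality shows that it is at most $2^{1-\gamma}$.

### A. Proof of Proposition 1

Here $\bar h=1$. Suppose first that $\tau_n\le\tau<\infty$ along a subsequence. Along it, the estimator is at most $n^{-1}\sum_i\min\{l(X_i),\tau\}$. This average converges to $\mathbb E\min\{l,\tau\}$, which is below $1$ because $l$ is unbounded. So for small $\epsilon$, the error probability tends to one along the subsequence.

Otherwise $\tau_n\to\infty$. Put $u_n=\min\{\tau_n,\sqrt n\}$ and $j_n=\lceil2n/u_n\rceil$. For large $n$, the first $j_n$ ratios all exceed $u_n$ with probability at least $u_n^{-\beta j_n}=e^{-o(n)}$. On that event the estimator is at least $2$. $\square$

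### B. Proofs of Propositions 2 and 3

By scaling, take $\sigma=1$. Fix $c,M>0$. For large $n$, put $a=c/n$, let $P_0$ be uniform on $[0,1]$, and let

$$l=1-Ma^{1-1/\alpha}+Ma^{-1/\alpha}\mathbf 1_{[0,a]}.$$

This is a probability density, $l\ge Ma^{-1/\alpha}$ on $[0,a]$, and $I_\alpha\to1+M^\alpha$ as $n\to\infty$. Let $T$ be the estimator that the hypothesis provides for this pair.

*Random outputs.* Let $\nu$ be a law on $\{-1,1\}$ for Proposition 2, or on $\{0,1\}$ for Proposition 3. Denote its mean by $m(\nu)$ and its $p$-norm by $\|\nu\|_p$. Divide $[0,a]$ into $J$ equal cells. Let $h=a^{-1/p}\xi_j$ on cell $j$, where the $\xi_j$ are i.i.d. with law $\nu$, and let $h=0$ elsewhere. Always $\|h\|_p\le1$.

Let $J\to\infty$ with $n$ fixed. The probability that two sample points share a cell tends to zero. In probability, $\|h\|_p\to\|\nu\|_p$ and $\bar h\to m(\nu)A_n$, where $A_n=a^{1-1/p}\,l(0)\ge Ma^\gamma$.

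Let $Q_\nu$ be the law of the data when each sample point in $[0,a]$ receives its own independent mark from $\nu$. Average the guarantee over $h$ and pass to the limit, first with a slightly enlarged radius and then letting the enlargement vanish. This gives

$$Q_\nu\left(|T-m(\nu)A_n|>\|\nu\|_pI_\alpha^{1/\alpha}n^{-\gamma}\rho(x)\right)\le2e^{-x},\qquad x\ge1. \tag{15}$$

Also $\mathrm{KL}(Q_{\nu'}\|Q_\nu)=c\,\mathrm{KL}(\nu'\|\nu)$.

*Two levels.* Let $\eta\in(0,1/2]$ and $x_0=\ln(2/\eta)$. Suppose that $m(\nu')>m(\nu)$ and

$$c\,\mathrm{KL}(\nu'\|\nu)=(1-\eta)(x-1)-\ln2. \tag{16}$$

Consider the two closed intervals for $T$ given by (15), one for $(\nu',x_0)$ and one for $(\nu,x)$. If they were disjoint, the event $E$ that $T$ lies in the first would satisfy $Q_{\nu'}(E)\ge1-\eta$ and $Q_\nu(E)\le2e^{-x}$. The data-processing inequality would then give

$$\mathrm{KL}(Q_{\nu'}\|Q_\nu)\ge Q_{\nu'}(E)\ln\frac1{Q_\nu(E)}-\ln2\ge(1-\eta)(x-\ln2)-\ln2,$$

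contradicting (16). So the intervals meet. Letting $n\to\infty$ and then $M\to\infty$ yields

$$\big(m(\nu')-m(\nu)\big)c^\gamma\le\|\nu'\|_p\,\rho(x_0)+\|\nu\|_p\,\rho(x). \tag{17}$$

*Proposition 2.* Take $\nu=\nu_m$ and $\nu'=\nu_{m'}$ with $-1<m<m'<1$. For large $x$, define $c$ by (16). Dividing (17) by $x^\gamma$ gives

$$\liminf_{x\to\infty}\frac{\rho(x)}{x^\gamma}\ge(1-\eta)^\gamma\frac{m'-m}{\mathrm{KL}(\nu_{m'}\|\nu_m)^\gamma}.$$

Let $\eta\to0$ and take the supremum over $m$ and $m'$.

*Proposition 3.* Take $\eta=1/2$ and $c^\gamma=4\rho(x_0)$. Let $\nu'$ be the point mass at $1$, and let $\nu$ be Bernoulli with mean $q$. Then (16) holds for $q=\exp\{-((x-1)/2-\ln2)/c\}$. Once $x$ is so large that $q\le1/2$, (17) gives $\rho(x)\ge\rho(x_0)q^{-1/p}$. This grows exponentially in $x$. $\square$

### C. Proof of Lemma 1

We use the standard inequality $f(z)\ge3(z-1)^2/(2(z+2))$ for $z\ge0$. With $w=1/3$, it gives $K_{1/2}\le\sqrt2$.

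For $w=1/2$, put $v=(z+1)/2$. Then $f(z)\ge3(z-1)^2/(8v)$ and $|z-1|\le2v$. Hence

$$K_\gamma(1/2)\le(8/3)^\gamma\,2^{1-2\gamma}=2(2/3)^\gamma.$$

For (5), the definition of $K$ and Young's inequality give, for every $z\ge0$,

$$\lambda y(z-1)\le\frac1\gamma\big(t|y|^r(wz+1-w)\big)^{1-\gamma}f(z)^\gamma\le c|y|^r(wz+1-w)+f(z).$$

Equivalently, $z(\lambda y-wc|y|^r)-f(z)\le\lambda y+(1-w)c|y|^r$. At $z=e^{\lambda y-wc|y|^r}$, the left side equals $z-1$. $\square$

### D. Proof of Lemma 2

We include the argument of Ming et al. (2026) for completeness. Let $A_j$ be the average of $\prod_{i\in I}\xi_i$ over the $j$-element subsets $I$ of $\{1,\dots,n\}$. Then

$$\prod_i(1-v+v\xi_i)=\sum_{j=0}^n\binom nj v^j(1-v)^{n-j}A_j\le\max_jA_j.$$

For $j<n$, let $A_j^{(i)}$ be the same average over the subsets that omit $i$. Then

$$A_{j+1}-A_j=\frac1n\sum_i(\xi_i-1)A_j^{(i)}.$$

The indicator $\chi_j=\mathbf 1\{\max_{j'\le j}A_{j'}\ge s\}$ is nondecreasing in each $\xi_i$. Conditionally on the other variables, it therefore has nonnegative covariance with $\xi_i$. Hence $\mathbb E[(A_{j+1}-A_j)\chi_j]\ge0$.

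Telescoping from the first index at which $A_j\ge s$ gives

$$A_n\chi_n\ge s\chi_n+\sum_{j<n}(A_{j+1}-A_j)\chi_j.$$

Taking expectations yields $s\,\mathbb E\chi_n\le\mathbb EA_n=1$. $\square$

### E. Proof of Lemma 3

Let $\zeta$ have the $\mathrm{Beta}(1-\theta,\theta)$ distribution, so that $\Pi$ is its law multiplied by $s(1-s)$. The substitution $v=s/(1-s)$ in the beta integral gives

$$\mathbb E\frac1{\zeta a+(1-\zeta)b}=a^{\theta-1}b^{-\theta}.$$

Since $\mathbb E\zeta=1-\theta$, (9) follows by averaging the identity

$$\frac{s(1-s)(a-b)^2}{sa+(1-s)b}=(1-s)a+sb-\frac{ab}{sa+(1-s)b}.$$

For $-1<m_0<m_1<1$, put $\Delta=m_1-m_0$ and $m_s=m_0+s\Delta$. Summing (9) over the two points gives

$$D\equiv D_\theta(m_1,m_0)=\int\frac{\Delta^2}{1-m_s^2}\,d\Pi\ge\Delta^2\,\Pi([0,1]). \tag{18}$$

*The case $\gamma=1/2$.* By (18), with $m_0,m_1\to0$, we have $k(\theta)=\Pi([0,1])^{-1/2}$. The lemma then holds with the choices $\phi_s\equiv1$, $m_s\equiv0$, $\Delta=1$ and $N=\Pi([0,1])$.

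*The case $\gamma<1/2$.* By (18), the ratio $\Delta/D^\gamma$ extends continuously to the triangle $-1\le m_0\le m_1\le1$, with value zero on the diagonal. It therefore attains its maximum off the diagonal.

The maximum cannot have $m_1=1$. Lowering $m_1$ by a small $\eta$ would reduce $\Delta$ by $\eta$ and reduce $D$ by an amount of order $\eta^\theta$, which increases the ratio. Likewise $m_0\ne-1$. So the maximizer is interior.

At the maximizer, put $\phi_s=\Delta/(1-m_s^2)$ and $N=\int\phi_s^2\,d\Pi$. We use two stationarity conditions.

- Shifting $m_0$ and $m_1$ by the same amount leaves $\Delta$ unchanged. Differentiating (18) gives $\int\phi_s^2m_s\,d\Pi=0$.
- Multiplying both by $e^v$ gives $d\ln\Delta/dv=1$ and $dD/dv=2N$ at $v=0$. Hence $D=2\gamma N$, and so $\Delta=k(\theta)(2\gamma N)^\gamma$.

By (18), $\int\phi_s\,d\Pi=D/\Delta$ and $\int\phi_s^2(1-m_s^2)\,d\Pi=D$. These give the third and fourth identities in (10). The fifth follows from the second and third, because $s=(m_s-m_0)/\Delta$. $\square$

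### F. Proof of Lemma 4

We first extend the inequality defining $\kappa_\gamma$ to subprobability measures. Let $R$ be a nonnegative measure on $\{-1,1\}$ with mass at most one, and put $\bar R=R(1)-R(-1)$. We claim that for $|m|<1$,

$$|\bar R-m|\le\kappa_\gamma\,\mathrm{KL}(R\|\nu_m)^\gamma. \tag{19}$$

Let $d=\mathrm{KL}(R\|\nu_m)$, which we may assume is positive. Take $\lambda=d^{1-\gamma}/(\gamma\kappa_\gamma)$, so that $z\mapsto\lambda\kappa_\gamma z^\gamma-z$ is maximized at $z=d$.

Put $M(v)=\cosh\lambda+v\sinh\lambda$. For $|v|<1$, let $\nu_{v'}$ be the exponential tilt of $\nu_v$ by $\lambda$. Then

$$\ln M(v)-\lambda v=\lambda(v'-v)-\mathrm{KL}(\nu_{v'}\|\nu_v)\le\lambda\kappa_\gamma d^\gamma-d. \tag{20}$$

Next apply $zu-f(z)\le e^u-1$ with $z=R(j)/\nu_m(j)$ and $u=\lambda j-g$, where $g\ge0$, and average over $j\sim\nu_m$. Since $R$ has mass at most one,

$$\lambda(\bar R-m)-d\le g+M(m)e^{-g}-1-\lambda m.$$

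There are two cases.

- If $M(m)\ge1$, take $g=\ln M(m)$. The right side becomes $\ln M(m)-\lambda m$.
- If $M(m)<1$, take $g=0$. The right side is increasing in $m$, because $\sinh\lambda>\lambda$. It is therefore at most its value at the point $v\in(m,0)$ where $M(v)=1$. That value is $\ln M(v)-\lambda v$.

In both cases (20) gives $\bar R-m\le\kappa_\gamma d^\gamma$. Interchanging the two points gives the other sign, which proves (19).

Now let $-1<m_0<m_1<1$, and take $R=\nu_{m_1}^\theta\nu_{m_0}^{1-\theta}$, which has mass at most one. With $d_j=\mathrm{KL}(R\|\nu_{m_j})$, the logarithmic terms cancel in the weighted sum, so

$$(1-\theta)d_0+\theta d_1=D_\theta(m_1,m_0).$$

By (19) and Hölder's inequality,

$$m_1-m_0\le\kappa_\gamma(d_0^\gamma+d_1^\gamma)\le\kappa_\gamma\,(x^\gamma+y^\gamma)\left(\frac{x^{\gamma-1}d_0+y^{\gamma-1}d_1}{x^\gamma+y^\gamma}\right)^\gamma.$$

For the stated $\theta$, the last fraction equals $D_\theta(m_1,m_0)/((1-\theta)x+\theta y)$. Taking the supremum over $m_0$ and $m_1$ proves the lemma. $\square$
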